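# FLATTENING, TERM PARTITIONS, AND THE COST OF DROPPING LITERALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Term partitions describe all inverse substitutions from a clause. Flattening aims to replace inverse substitution by the dropping of literals. We determine, up to constant factors, how many auxiliary literals this requires in the worst case, for clauses with $n$ term occurrences. Auxiliary variables and equality literals are allowed. We construct a flattening with $O(n\log n)$ auxiliary literals in which any sequence of inverse substitutions, revealed one at a time, can be followed by dropping literals. This is optimal. Suppose that specialization steps may also occur, and must be made by restoring literals. Then $\Theta(n\log^2 n)$ literals are necessary and sufficient if no function symbol has arity above 1, and $\Theta(n\log n)$ in every other language. The bounds apply to absorption with a fixed substitution for the given unit clause.

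**Keywords** Inverse resolution, absorption, flattening, term partition, lower bound.

## 1. Introduction

Rouveirol and Puget (1989) proposed flattening as a way to simplify inverse resolution. Terms are replaced by variables, and auxiliary literals record what these variables stand for. The clause is then generalized by dropping auxiliary literals. Nienhuys-Cheng and Flach (1991) described generalizations by term partitions instead. Their complete absorption algorithm takes a clause $C$ and a positive literal $C_1$, chooses a substitution $\theta_1$, and then chooses a term partition of $C\vee{\sim}C_1\theta_1$. They suggest searching these partitions step by step, and they suggest using their framework to analyse the completeness of flattening.

We ask how far term partitions can be replaced by the simpler operation of dropping literals. Three examples show the difficulties. We write auxiliary literals as equations.

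(*i*) The usual flattening of $P(f(a),f(a))$ is $P(u,u)$ with $u=f(v)$ and $v=a$. Dropping equations gives $P(f(v),f(v))$ and $P(u,u)$, but never $P(u,w)$.

(*ii*) We can give every occurrence its own variable, and flatten $P(x,x,x)$ to $P(x_1,x_2,x_3)$ with $x_1=x_2$ and $x_2=x_3$. Now $P(x,y,x)$ is missed. An equation for every pair of occurrences repairs this, at a quadratic cost.

(*iii*) Flatten $P(x,x,x,x)$ with all six equations. We can reach $P(x,x,x,y)$ by keeping only $x_1=x_2$ and $x_2=x_3$. But then we cannot go on to $P(x,z,x,y)$. A stepwise search must keep enough equations for every possible continuation.

This leads to two questions.

- How many equations are needed if generalization steps are revealed one at a time, and each must be made by dropping equations?
- How many are needed if the search may also specialize, and must do so by restoring equations?

The table gives the worst-case number of equations for clauses with $n$ term occurrences.

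| Requirement | All function symbols have arity $\le1$ | Some function symbol has arity $\ge2$ |
|---|---|---|
| Every generalization can be obtained | $\Theta(n\log n)$ | $\Theta(n\log n)$ |
| Stepwise specialization | $\Theta(n\log n)$ | $\Theta(n\log n)$ |
| **Stepwise generalization** | $\Theta(n\log n)$ | $\Theta(n\log n)$ |
| **Steps in both directions** | $\Theta(n\log^2n)$ | $\Theta(n\log n)$ |
| Generality is inclusion between fixed sets of equations | $\Theta(n^2)$ | $\Theta(n^2)$ |

The rows in bold are our main results. The other rows follow without much difficulty from known work on switching networks and partition lattices. There are only $2^{O(n\log n)}$ term partitions, so counting them cannot give the bound $n\log^2n$.

In section 2 we define the five requirements and reduce the constructions to a problem about partitions of a set. In section 3 we treat search in one direction. In section 4 we prove the lower bound for search in both directions, give the matching constructions, and discuss earlier work.

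## 2. Flattenings and networks

We fix a set of function symbols, counting constants as symbols of arity 0, and assume an unlimited supply of predicates. The language is *monadic* if no function symbol has arity above 1. Logarithms have base 2.

As in (Nienhuys-Cheng & Flach, 1991), a clause is a sequence of literals, and a term occurrence is identified by its position. We write $C|_p$ for the term at position $p$, and $|C|$ for the number of term occurrences in $C$. We write $D\ge D'$ if $D\sigma=D'$ for some substitution $\sigma$, and we identify clauses that differ by a renaming of variables. By theorems 4 and 5 of that paper, the clauses $D\ge C$ are ordered exactly like the term partitions of $C$. We may therefore speak of clauses throughout.

### 2.1 Kinds of completeness

An *equation* has the form $x=y$ or $x=f(y_1,\ldots,y_k)$, where $k\geq0$ and $x,y,y_i$ are variables. A *solution* of a set of equations is a substitution that unifies all of them.

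**Definition.** Let $H$ be a clause whose terms are all variables, and let $E$ be a finite solvable set of equations. For $F\subseteq E$ put $[F]=H\mu$, where $\mu$ is a most general solution of $F$. We call $(H,E)$ a *flattening* of $C$ if $[E]=C$. Its *size* is $|E|$.

The flattened clause is the disjunction of $H$ and the negated equations. If $F'\subseteq F$, then $[F']\ge[F]\ge C$. A family $\mathcal F$ of subsets of $E$ may have the following properties.

- (up) If $F\in\mathcal F$ and $D\ge[F]$, then some $F'\in\mathcal F$ satisfies $F'\subseteq F$ and $[F']=D$.
- (down) If $F\in\mathcal F$ and $[F]\ge D\ge C$, then some $F'\in\mathcal F$ satisfies $F'\supseteq F$ and $[F']=D$.

**Definition.** A flattening of $C$ is

1) *complete* if every $D\ge C$ equals $[F]$ for some $F\subseteq E$;
2) *downward complete* if some family with (down) contains an $F$ for which $[F]$ is the most general clause above $C$;
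3) *upward complete* if some family with (up) contains an $F$ with $[F]=C$;
4) *two-way complete* if some non-empty family has both (up) and (down);
5) *order-preserving* if there are sets $F_D\subseteq E$, for $D\ge C$, such that $[F_D]=D$, and $F_D\subseteq F_{D'}$ whenever $D\ge D'$.

These are the rows of the table. Property 5 implies 4, property 4 implies 2 and 3, and each of these implies 1. Nothing changes if (up) and (down) are required only for minimal steps, since every step is a finite sequence of minimal ones.

All our lower bounds use the clause

$$K_n=P_1(x)\vee{\sim}P_2(x)\vee\ldots\vee{\sim}P_n(x).$$

The clauses $D\ge K_n$ correspond to the partitions of $\{1,\ldots,n\}$, with finer partitions giving more general clauses. They are exactly the outputs of the absorption algorithm for $C=K_{n-1}$, $C_1=P_n(y)$ and $\theta_1=\{y/x\}$.

### 2.2 From clauses to networks

Consider a set of equations with some distinguished variables, called *terminals*. It *realizes* a partition $\pi$ of the terminals if the following holds: an assignment of terms to the terminals extends to a solution iff it is constant on every block of $\pi$.

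A *network* is a finite set of equations that realizes the partition with one block. The five kinds of completeness carry over to networks. We admit only subsets that realize a partition, and we read "$F$ realizes $\pi$" for "$[F]=D$" and "finer" for "more general".

If all equations have the form $x=y$, we regard them as the edges of a *graph*. Every set of edges then realizes the partition of the terminals given by its connected components.

**Theorem 1.** For every term $t$ in $C$, let $N_t$ be a network with one terminal for each occurrence of $t$. Then $C$ has a flattening of size at most $|C|+\sum_t|N_t|$, which has each of the properties 1–5 that all the $N_t$ have.

*Proof.* Take a variable $x_p$ for every term position $p$ of $C$. Form $H$ by replacing each argument of a literal by the variable of its position. If $C|_p$ has the form $f(t_1,\ldots,t_k)$, let $e_p$ be the equation $x_p=f(x_{p1},\ldots,x_{pk})$. Use the $x_p$ with $C|_p=t$ as the terminals of $N_t$, and let all other variables of the networks be distinct. Let $E$ consist of the $e_p$ and the networks.

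For $D\ge C$, let $L_D$ consist of those $e_p$ for which $D$ has a non-variable term at $p$. Define a partition $\pi_{D,t}$ of the terminals of $N_t$: distinct $x_p,x_q$ are in one block iff $p,q$ are positions of $D$ and $D|_p=D|_q$. Notice that $D|_p=D|_q$ implies $C|_p=C|_q$.

Suppose $F_t\subseteq N_t$ realizes $\pi_{D,t}$ for every $t$, and put $F=L_D\cup\bigcup_tF_t$. We claim that $[F]=D$. The assignment $x_p\mapsto D|_p$ on the positions of $D$ extends to a solution of $F$, so $[F]\ge D$. Conversely, let $\tau$ solve $F$. For a variable $v$ of $D$, put $v\rho=x_p\tau$, where $p$ is any position of $v$ in $D$. This is well defined, because these $x_p$ lie in one block. Induction on terms, using $L_D$, gives $x_p\tau=(D|_p)\rho$ for all positions of $D$. Hence $H\tau=D\rho$, and so $D\ge[F]$.

In particular $[E]=C$. If $D\ge D'$, then $L_D\subseteq L_{D'}$ and $\pi_{D,t}$ refines $\pi_{D',t}$. For the most general $D$, all blocks are singletons. Each of the five properties is therefore inherited by choosing every $F_t$ from the sets that witness it for $N_t$. ∎

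We shall describe families by strategies. A *split* divides one block into two, and a *merge* unites two blocks. A strategy follows splits by dropping equations and merges by adding equations. Its choices may depend on the past, but not on the future. The sets which it can reach form the required family.

## 3. Searching in one direction

### 3.1 Connectors and matchings

We use one result without proof (Bassalygo & Pinsker, 1973; see also Arora, Leighton & Maggs, 1996). For every $m\ge2$ there is a graph with $m$ inputs, $m$ outputs and $O(m\log m)$ edges, called a *connector*, with the following property. Requests arrive one at a time, each naming an unused input and an unused output. Each can be served by a path between these two vertices which avoids all other inputs and outputs and is vertex-disjoint from the earlier paths.

**Theorem 2.** There is a downward complete graph with $m$ terminals and $O(m\log m)$ edges. Its strategy starts from the empty set.

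*Proof.* Join terminal $i$ to input $i$ and output $i$ of a connector. Keep every block as a list. Consecutive terminals $i,j$ in a list are connected through a path from input $i$ to output $j$. To merge two blocks, concatenate their lists and request one more path. Its input and output are still unused. ∎

This method does not handle splits, because a block need not be split into two segments of its list. For splits we use a form of the online matching principle of Feldman, Friedman and Pippenger (1988). We include a proof. From now on $c=2^{26}$.

**Lemma 1.** For every $m\geq1$ there is a bipartite graph with sides $A$ and $V$, where $|A|=80cm$ and $|V|=cm$, with the following properties. Vertices of $A$ have degree at most 8. If at most $m$ distinct vertices of $A$ are presented one at a time, each can immediately be given a neighbour that has not been given before.

*Proof.* Let every vertex of $A$ pick 8 neighbours independently and uniformly. Write $\Gamma(X)$ for the set of neighbours of $X\subseteq A$. If $|X|=k\le3m$ and $|\Gamma(X)|<6k$, then at least $2k$ of the $8k$ picks repeat an earlier one. The probability that this happens for some $X$ of size $k$ is at most

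$$\left(\frac{240cm}{k}\right)^k2^{8k}\left(\frac{8k}{cm}\right)^{2k}\le\left(\frac{720\cdot2^{14}}{c}\right)^k<3^{-k}.$$

These probabilities sum to less than 1. So we can fix a graph in which $|\Gamma(X)|\ge6|X|$ whenever $|X|\le3m$.

We maintain a set $B\subseteq A$, initially empty, whose members have distinct reserved neighbours. Every vertex of $A\setminus B$ has at most 3 neighbours in $\Gamma(B)$. When a vertex outside $B$ is presented, add it to $B$. Then, as long as some vertex of $A\setminus B$ has at least 4 neighbours in $\Gamma(B)$, add it too.

At most $m$ vertices are ever added for the first reason, and every other addition enlarges $\Gamma(B)$ by at most 4. Thus $|\Gamma(B)|\le4m+4|B|$ at all times. By expansion, $|B|$ never reaches $2m+1$.

Every set $Y$ of newly added vertices has at least $6|Y|-3|Y|$ neighbours outside the old $\Gamma(B)$. By Hall's theorem we can reserve distinct new neighbours for them. A presented vertex now belongs to $B$, and receives its reserved neighbour. ∎

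### 3.2 Ladders

The idea is to give each block an interval of integers, together with the part of the graph that belongs to this interval. When the block splits, its interval is cut in two, and each terminal is led into the appropriate piece. We have to ensure that no part of the graph is visited by too many terminals.

An *interval* is a non-empty finite set of consecutive integers, and its length is its number of elements. The letter $\lambda$ always denotes one of $1,2,4,\ldots$

**Definition.** A *ladder* on $\{1,\ldots,s\}$ consists, for every $\lambda$, of a maximal collection of disjoint subintervals of length $\lambda$. These intervals are its *stations*. Two distinct stations are *adjacent* if their lengths differ by a factor of at most 2 and they lie together in an interval at most six times as long as the shorter one.

Every singleton is a station. Every subinterval of length $3\lambda-2$ contains a station of length $\lambda$, because its middle $\lambda$ points meet one.

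For a station $J$ of length $\lambda$, let $J^*$ be the interval of length $11\lambda$ with the same centre. It contains every interval of length at most $6\lambda$ that contains $J$. So all stations adjacent to $J$ lie in $J^*$, and there are at most 22 of each of the lengths $\lambda/2,\lambda,2\lambda$.

For a subinterval $I$, let $\ell(I)$ be the largest $\lambda$ with $3\lambda-2\le|I|$. Then $|I|<6\ell(I)-2$. A *home* of $I$ is a station of length $\ell(I)$ contained in $I$. Every subinterval has a home.

**Lemma 2.** Let $I'\subseteq I$ be subintervals with homes $Q'$ and $Q$. There is a walk through adjacent stations between $Q'$ and $Q$ such that every station $J$ on it satisfies $J\subseteq I$ and $I'\subseteq J^*$.

*Proof.* Put $\ell'=\ell(I')$ and $\ell=\ell(I)$. If $\ell'=\ell$, then $Q'$ and $Q$ are equal or adjacent, and they form such a walk because $|I|<6\ell$.

Otherwise choose intervals

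$$I'\subseteq W_{2\ell'}\subseteq\ldots\subseteq W_\ell\subseteq I$$

with $|W_\lambda|=3\lambda-2$, and a station $J_\lambda\subseteq W_\lambda$ of length $\lambda$ in each. In the sequence $Q',J_{2\ell'},\ldots,J_\ell,Q$, consecutive stations of lengths $\lambda$ and $2\lambda$ lie in $W_{2\lambda}$, and hence are adjacent. The last two lie in $I$, and hence are equal or adjacent. Finally, each station lies together with $I'$ in an interval at most six times its own length: $Q'$ in $I'$, $J_\lambda$ in $W_\lambda$, and $Q$ in $I$. ∎

We now define a *graph of the ladder*, with terminals $1,\ldots,s$. For a station $J$ of length $\lambda$, take a set $V_J$ of $22c\lambda$ new vertices, and a new *hub* joined to all of them. Let $A_J$ be the union of the $V_{J'}$ with $J'$ adjacent to $J$. If $J=\{i\}$, add terminal $i$ to $A_J$. Then $|A_J|\le77|V_J|+1$.

Take the graph of lemma 1 for $m=22\lambda$. Identify $V_J$ with its side $V$, and identify $A_J$ in any way with part of its side $A$. Insert the resulting edges, which we call the *matching graph* of $J$.

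A station of length $\lambda$ contributes $O(\lambda)$ edges, and there are at most $s/\lambda$ such stations. So the whole graph has $O(s\log s)$ edges for $s\geq2$.

### 3.3 Following splits

Each terminal will have a *trail*. This is a connected set consisting of the terminal and at most one vertex from each $V_J$. We *lead* a terminal along a walk as follows, provided its trail has a vertex in the first station. On entering a station $J$ where the trail has no vertex, we present its vertex in the preceding station to the matching graph of $J$. We add the neighbour obtained to the trail.

**Algorithm.** *Following splits in a graph of a ladder.*

Start: There is one block. Give it the interval $\{1,\ldots,s\}$ and choose a home $Q$. Present each terminal $i$ to the matching graph of $\{i\}$ to begin its trail. Lead it to $Q$ along the walk of lemma 2 for $I'=\{i\}$.

Split: Suppose a block $S$ with interval $I$ is split into $S_1$ and $S_2$. Cut $I$ into intervals $I_1,I_2$ of lengths $|S_1|,|S_2|$, and choose their homes. Lead the terminals of $S_k$ from the old home to their new one, along the walk of lemma 2 for $I_k\subseteq I$.

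Edges kept: The *territory* of a block consists of the trails of its terminals and, for every station $J$ inside its interval, the hub of $J$ and the vertices of $V_J$ that are on no trail. Keep the edges whose ends lie in the same territory.

**Theorem 3.** Every graph of a ladder is upward complete. Its strategy starts from the set of all edges.

*Proof.* We first check that lemma 1 can serve all requests. Let $J$ have length $\lambda$. Each terminal makes at most one request at $J$.

At the start, only terminals $i\in J^*$ make such a request, and there are at most $11\lambda$ of them. A terminal that makes its request during a split belongs, from then on, to a block whose interval lies in $J^*$. At any time the intervals of the blocks are disjoint, and their lengths equal the sizes of the blocks. Hence there are at most $11\lambda$ terminals of this second kind over the whole history.

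So there are at most $22\lambda$ requests at $J$. Inductively the trails are disjoint, the presented vertices are distinct, and every request receives a vertex that is on no trail.

Territories are disjoint, so the kept edges do not connect different blocks. The terminals of one block are connected through their trails and the hub of its home. Thus the kept edges realize the current partition.

At the start, the territory is the whole graph. In a split of $S$, all walks stay inside its interval, so all new trail vertices come from its territory. The two new territories therefore lie in the old one, and the other territories do not change. Hence edges are only dropped. ∎

**Theorem 4.** Every clause with $n\geq2$ term occurrences has a flattening of size $O(n\log n)$ which is both upward and downward complete, and uses only function symbols of the clause. Every complete flattening of $K_n$ has size $\Omega(n\log n)$.

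*Proof.* Take the union of the graphs of theorems 2 and 3, sharing only their terminals, and apply theorem 1. For the lower bound, $2^{|E|}$ is at least the number of partitions of $n$ elements, which is at least $\lfloor n/2\rfloor!$. ∎

## 4. Searching in both directions

Theorem 4 uses one family for generalization and another for specialization. We now show that in a monadic language no flattening of that size lets one family serve both purposes.

### 4.1 A lower bound

When two equally large blocks are merged, the next step may split their union into pairs, with one member from each old block. To be ready for this, the merge must create many disjoint paths. We can choose the merges so that half of these paths are expensive, and we can repeat this about $\log n$ times without allowing anything to be dropped.

**Theorem 5.** A two-way complete flattening of $K_n$ that uses no function symbol of arity above 1 has size at least $(\frac1{32}-o(1))\,n\log^2n$.

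*Proof.* Let $(H,E)$ be the flattening, and let $\mathcal F$ be a non-empty family with (up) and (down). Since $H=[\emptyset]\ge[F]$ for all $F$, the arguments of $H$ are distinct variables $x_1,\ldots,x_n$. We call them terminals.

*The graph.* Form a simple graph $G$ on the variables, joining distinct $x$ and $y$ if $E$ contains $x=y$ or $x=f(y)$. Let $M\le|E|$ be its number of edges. Every $F\subseteq E$ determines a subgraph. We claim that two terminals get the same value under a most general solution of $F$ iff they are connected in this subgraph.

Their values are variables, because $[F]\ge K_n$. The values at the two ends of an edge have the same innermost symbol, so connected terminals get the same variable. Conversely, a most general solution can be found for each component separately, using only variables of that component. So terminals in different components get different variables.

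*Counting paths.* The *weight* of a path with at least one edge is the sum of the degrees in $G$ of its inner vertices. For an integer $w\ge0$, at most $M2^w$ paths have weight at most $w$.

To see this, count walks of weight at most $w$ that start with a given directed edge and never immediately reverse an edge. By induction there are at most $2^w$. Indeed, let the edge end at a vertex of degree $d$. If $d>w$, the walk must stop. Otherwise the number of walks is at most

$$1+(d-1)2^{w-d}\le d\,2^{w-d}\le2^w.$$

There are $2M$ directed edges, and every path is counted from both ends.

*The merges.* Let $m=2^L$ satisfy $n/2<m\le n$. We use $m$ terminals and leave the others as singletons throughout. We construct $F_0\subseteq F_1\subseteq\ldots\subseteq F_L$ in $\mathcal F$ such that $F_j$ divides the $m$ terminals into blocks of size $2^j$. Property (up) provides $F_0$. Let $U_j$ be the set of vertices connected in $F_j$ to one of the $m$ terminals.

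Suppose $F_j$ is given, with $k=m/2^j\ge2$ blocks. We choose a pairing of these blocks, and obtain $F_{j+1}$ from (down) by merging every pair. We show that the pairing can be chosen so that

$$\sum_{v\in U_{j+1}\setminus U_j}\deg v\ \ge\ \frac m4\log\frac{km}{8M}.\tag{1}$$

If the logarithm is negative, any pairing will do. Otherwise let $w$ be its integer part. Say that a path of $G$ *joins* two distinct blocks if its ends lie in their respective components in $F_j$. A path joins at most one pair of blocks, and a uniformly random pairing contains this pair with probability $1/(k-1)$. So we can choose a pairing for which at most

$$\frac{M2^w}{k-1}\le\frac{km}{8(k-1)}\le\frac m4$$

paths of weight at most $w$ join paired blocks.

Now match the terminals of every old block with those of its partner. The partition into these $m/2$ pairs refines the partition of $F_{j+1}$. By (up), it is given by a subset of $F_{j+1}$. Hence $F_{j+1}$ contains $m/2$ vertex-disjoint paths, each running from an old block $S$ to its partner $S'$.

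Such a path lies in the new component of $S\cup S'$. It therefore meets $U_j$ only in the old components of $S$ and $S'$. Take its segment from the last vertex in the old component of $S$ to the next vertex in the old component of $S'$. This segment joins $S$ and $S'$, and its inner vertices lie in $U_{j+1}\setminus U_j$. Of these $m/2$ disjoint segments, at least $m/4$ have weight at least $w+1$. This proves (1).

*Adding up.* The sets $U_{j+1}\setminus U_j$ are disjoint. Summing (1) over $k=2,4,\ldots,2^L$ gives

$$2M\ \ge\ \frac{mL}4\left(\frac L2-\log\frac{8M}m\right).$$

Either $M\ge mL^2$, or the last logarithm is $O(\log L)$. In both cases $M\ge(\frac1{16}-o(1))mL^2$. Since $m>n/2$, the theorem follows. ∎

### 4.2 Two constructions

We first show that it is enough to handle one change of direction. A *one-turn strategy* starts from the empty set of equations and the partition into singletons. It follows any sequence of merges, and after that any sequence of splits.

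**Lemma 3.** If a network has a one-turn strategy, then two copies of it that share only their terminals form a two-way complete network.

*Proof.* At any time one copy is *active* and realizes the current partition. The other realizes a refinement of it. Their union then realizes the current partition. Initially both are empty.

At a split, drop everything in the inactive copy and let the active copy follow. At a merge that does not come directly after a split, let the active copy follow. At a merge that comes directly after a split, the inactive copy is empty. Make it active, and run its strategy from the beginning through merges that build the new partition. Leave the other copy unchanged.

Between two restarts, each copy sees merges followed by splits, as required. ∎

**Theorem 6.** Every clause with $n\geq2$ term occurrences has a two-way complete flattening of size $O(n\log^2n)$ that uses only function symbols of the clause.

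*Proof.* By theorem 1 and lemma 3, we need a graph with $m$ terminals, $O(m\log^2m)$ edges and a one-turn strategy.

For every $\lambda$ with $2\le\lambda\le m$, take $\lfloor m/\lambda\rfloor$ copies of a graph of a ladder on $2\lambda$ points. We say that these copies have *rank* $\lambda$, and we call their terminals *ports*. For every rank, also take a connector with $2m$ inputs and $2m$ outputs. Join each of the $m$ terminals to its own input, and each port of that rank to its own output. Every rank costs $O(m\log m)$ edges.

A block $S$ has rank $\lambda$ if $\lambda\le|S|<2\lambda$. During the merges, each block of size at least 2 has a copy of its own rank, with all edges kept. Its terminals are connected to distinct ports of this copy through the connector.

Suppose $S$ and $S'$ are merged, with $|S|\ge|S'|$. If the union has the rank of $S$, then $S'$ has smaller rank, and we connect its terminals to unused ports of the copy of $S$. Otherwise we take an unused copy of the new rank and connect all terminals of the union to it.

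Ranks never decrease, so each terminal uses each connector at most once. A copy of rank $\lambda$ receives at least $\lambda$ terminals when it is taken, so there are enough copies. Abandoned copies and their paths connect only terminals of the same block, and can remain.

At the first split, drop the abandoned copies and their paths. In each remaining copy, split off the unused ports, if any, and follow all splits by theorem 3. ∎

With a binary function symbol, one equation between two lists can express many equations between variables. This lets us extend existing ladders at a merge, without building new ones.

**Theorem 7.** If the language has a function symbol of arity at least 2, then every clause with $n\geq2$ term occurrences has a two-way complete flattening of size $O(n\log n)$.

*Proof.* Let $g$ be such a symbol. We write it as binary, repeating the last argument if necessary. Again it suffices to give a network with $m$ terminals, size $O(m\log m)$ and a one-turn strategy.

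*The network.* Ranks are now all the numbers $\lambda\le m$. A *row* of rank $\lambda$ is a sequence $y_1,\ldots,y_r$ of $r=22c\lambda$ new variables. It comes with new variables $u_1,\ldots,u_r$ and the *list equations*

$$u_r=y_r,\qquad u_i=g(y_i,u_{i+1})\quad(1\le i<r).$$

We call $u_1$ its *handle*. Under these equations, two rows of the same rank have equal handles iff they agree entry by entry.

A *unit* of rank $\lambda$ has a main row of rank $\lambda$, and a hub joined to all its entries. It also has 22 further rows, called *sockets*, for each of $\lambda/2,\lambda,2\lambda$ that is a rank. Take $\lfloor m/\lambda\rfloor$ units of every rank $\lambda$, and assign one unit of rank 1 to each terminal.

In every unit, insert the edges of lemma 1 with parameter $22\lambda$. The main row is the side $V$. The socket entries, and the terminal if there is one, form part of the side $A$. We call these edges and the hub edges *unit edges*.

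There are $O(m/\lambda)$ handles of rank $\lambda$. Make them the terminals of a downward complete graph $G_\lambda$ from theorem 2. The units of one rank, with their list equations, cost $O(m)$ equations, and $G_\lambda$ costs $O((m/\lambda)\log m)$. The total is $O(m\log m)$.

Giving one term to all terminals, hubs and row entries extends to a solution of all the equations. The strategy below shows that a subset forces all terminals to be equal. So the equations form a network.

*Merges.* We add all list equations at the beginning and never drop them. For each block $S$ we maintain a numbering of its terminals by $1,\ldots,|S|$, and a ladder on these numbers. Each station of length $\lambda$ has its own unit of rank $\lambda$. A singleton station has the unit of its terminal.

For every ordered pair $J,J'$ of adjacent stations, one socket of $J$, of rank $|J'|$, is dedicated to $J'$. Its handle is connected in $G_{|J'|}$ to the handle of the main row of $J'$. The graphs $G_\lambda$ realize exactly the partitions generated by these connections. In the units in use, we keep the hub edges and the unit edges at dedicated sockets and at terminals.

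To merge two blocks, place their ladders one after the other, and add stations until every collection is maximal again. Old stations and adjacencies persist. There are enough units, because stations of one length are disjoint. There are enough sockets, because a station has at most 22 neighbours of each length. New connections between handles are merges in the graphs $G_\lambda$. So equations are only added.

*Correctness and splits.* Consider the list equations and the kept edges of the $G_\lambda$. An assignment to the row entries extends to a solution of these iff every dedicated socket agrees, entry by entry, with the corresponding main row. We may therefore identify each such socket with that row.

After this identification, the kept unit edges form a graph of the ladder of each block, possibly with parallel edges. These graphs are disjoint. By theorem 3 they realize the current partition. Once the splits begin, we leave the $G_\lambda$ unchanged and drop unit edges according to theorem 3. ∎

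Theorem 6 is optimal in monadic languages by theorem 5, and theorem 7 is optimal by theorem 4. Notice that $K_n$ has no function symbols. An auxiliary binary symbol nevertheless reduces the size of its smallest two-way complete flattening by a factor $\Theta(\log n)$.

### 4.3 Comparison by inclusion

Term partitions can be compared without constructing their clauses. To do the same by testing inclusion between sets of equations, we need an order-preserving flattening. Here the repair in example (*ii*) cannot be improved at all.

**Theorem 8.** Every clause with $n$ term occurrences has an order-preserving flattening of size at most $n+\binom n2$. For $K_n$ the smallest size is exactly $\binom n2$, in every language.

*Proof.* For the upper bounds, use complete graphs in theorem 1 and keep the edges inside blocks. For $K_n$ there are no equations $e_p$.

In an order-preserving flattening of $K_n$, we have $F_\pi\subseteq F_{\pi'}$ iff $\pi$ refines $\pi'$. Let $F_{ij}$ belong to the partition whose only non-singleton block is $\{i,j\}$. For a colouring $\chi$ of $\{1,\ldots,n\}$ with 0 and 1, let $F_\chi$ belong to the partition into colour classes. For $e\in E$, let $X_e$ be the set of pairs $\{i,j\}$ with $e\in F_{ij}$.

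If $\chi$ separates $i$ and $j$, there is an $e\in F_{ij}\setminus F_\chi$. Then $\chi$ separates every pair in $X_e$. Averaging over all $\chi$ gives

$$\tfrac12\tbinom n2\le\sum_{e\in E}|X_e|\cdot\Pr(\chi\text{ separates all pairs in }X_e).$$

Consider a non-zero summand. Regard the pairs in $X_e$ as vectors over the field with two elements, spanning a space of dimension $r$. The probability is $2^{-r}$. A separating colouring is a linear function with value 1 on all of $X_e$, so $|X_e|\le2^{r-1}$. Every summand is thus at most $\frac12$, and $|E|\ge\binom n2$. ∎

### 4.4 Related work

The incompleteness of the absorption operator of Rouveirol and Puget is known. Bioch and van der Laag (1991) analyse it and give an improved operator, using flat tree representations and equality. The use of equality literals is thus not new here. Nienhuys-Cheng (1991) compares absorption algorithms in connection with flattening. Our question concerns the least size of any fixed flattened clause for which dropping and restoring literals suffice.

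The closest quantitative results concern switching networks. Chung and Wong (1979) construct asymptotically optimal networks, with about $n\log n$ cells, that realize any partition given in advance. This is the substance of the first row of our table. The second row is an easy consequence of nonblocking connectors. Connectors serve a request by setting up a new path, whereas a split allows no edge to be added. We know of no earlier counterpart of theorem 3, or of theorems 5–7, for this restriction.

Lemma 1 is essentially due to Feldman, Friedman and Pippenger (1988). The closure step in its proof resembles the treatment of blocked nodes in (Arora, Leighton & Maggs, 1996). Letting the capacity of a station grow with its length recalls the fat-trees of Leiserson (1985).

Ganter, Nevermann, Reuter and Stahl (1987) proved that the partition lattice has quadratic order dimension. This already implies the order of magnitude in theorem 8, which we have included to complete the comparison.

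## 5. Conclusions

We have determined the worst-case cost of replacing term partitions by the dropping of literals. Stepwise generalization needs $\Theta(n\log n)$ auxiliary literals, the same order as merely representing all generalizations. Allowing specialization as well costs a further factor $\Theta(\log n)$ exactly when the language is monadic. Comparing clauses by inclusion needs $\Theta(n^2)$ literals. The constants in our subquadratic constructions are very large, and we have not tried to make them practical.
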